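# The Two-Step Rate for Sparse Deconvolution Is Essentially Optimal in Parallel Time, Unless All Circuits Can Be Parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract—** Deconvolution with a quadratic regularizer is a single linear filtering operation, however ill-conditioned the blur. With the ℓ¹ regularizer, accelerated shrinkage algorithms use about $\kappa^{-1/2}b$ iterations to obtain $b$ correct bits, where $\kappa$ is the inverse condition number of the normal equations. The classical matching lower bounds hold in oracle models, and do not cover algorithms that invert, precondition, or learn from the operator. We prove a lower bound that covers them. Every Boolean circuit of depth $D$ can be simulated by a deconvolution problem of quasi-polynomial size in which $\kappa^{-1/2}b$ is at most $D$, up to polylogarithmic factors. Consequently, consider solvers with quasi-polynomial hardware whose parallel time depends polylogarithmically on the problem size. Their worst-case time can be improved over $\kappa^{-1/2}b$ by a power *if and only if* the depth of every circuit can be reduced by a power at quasi-polynomial cost in size. The exponent $1/2$ is already forced by an explicit family of nonnegative blur kernels. The conditional lower bound also holds for total variation with zero boundary values.

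**Key Words:** Inverse problems, deconvolution, shrinkage/thresholding, total variation, condition number, parallel complexity.

## I. INTRODUCTION

### A. Problem Formulation

A standard way of restoring a signal from a blurred observation $y$ is to compute the minimizer $\hat x$ of

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\tag{1}$$

where $\Phi$ is a convex regularizer and $\lambda>0$. In this paper $K$ is an invertible cyclic convolution, so $\hat x$ is unique. As in [1], $\kappa\in\,]0,1]$ is the ratio of the smallest to the largest eigenvalue of $K^TK$.

If $\Phi(x)=\|x\|^2$, two Fourier transforms give $\hat x$, and $\kappa$ hardly matters. If $\Phi$ is the ℓ¹ norm or the total variation (TV), the usual algorithms slow down as $\kappa\to0$, even though $K$ is known and easy to invert. We ask how much of this slowdown belongs to the problem itself.

### B. Previous Algorithms and Bounds

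Bioucas-Dias and Figueiredo [1] compared iterative shrinkage/thresholding (IST), which applies a denoiser, with iterative reweighted shrinkage (IRS), which solves linear systems. Their TwIST algorithm was designed to give IST the convergence factor $(1-\sqrt\kappa)/(1+\sqrt\kappa)$ of two-step linear solvers. This corresponds to $O(\kappa^{-1/2}b)$ iterations for $b$ bits. They obtained that factor as a spectral radius. Global guarantees of the same order hold for accelerated proximal methods [2], [3], and the factor $1-\sqrt\kappa$ was recently attained in [4].

This order is optimal when $K$ is accessible only through matrix-vector products [5]. But that lower bound already holds for $\Phi=0$, so it does not describe a situation in which $K$ can be inverted. It says nothing about IRS, splitting methods with exact linear solves [6], Newton methods, or trained networks [7].

Without oracles, linear programming is P-complete [8]. The work closest to ours is that of Kalai, Raz, and Regev [9]. Using no-signaling proofs [10], they showed that approximating a linear program is P-hard under quasi-polynomial reductions, even after preprocessing. Such results give evidence against very fast parallel algorithms, but do not identify the exponent of a condition number. A tight result of that kind is known for quantum linear-system solvers [11].

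### C. Contributions

We show, unconditionally, that problem (1) can simulate any circuit with essentially no waste of conditioning or accuracy. A circuit of depth $D$ needs only $\kappa^{-1/2}\approx R$ and $b\approx D/R$, for any chosen $1\le R\le D$. Here polylogarithmic factors are ignored, and the dimension is quasi-polynomial in the circuit size.

For the ℓ¹ regularizer, it follows that a polynomial improvement on the two-step rate is *equivalent* to a polynomial parallel speedup of all computation. Both statements allow quasi-polynomial hardware and arbitrary preprocessing. For TV we prove that the first statement implies the second.

Several ingredients are borrowed. The polynomial encoding of a circuit comes from [12], [13], and the local tables from [14]. The idea of tracking the event that a few random positions are all correct comes from [10]. Our use of line sums is inspired by the universality theorem of De Loera and Onn [15]. What is new is a Euclidean error bound with the sharp dependence on depth, its realization by a convolution with polylogarithmic loss, and the resulting tradeoff between conditioning and accuracy.

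### D. Summary of the Paper

Section II relates the regularizers to sign constraints. Section III defines solvers and records the known upper bounds. Section IV states the main theorems, and Section V discusses their scope. The appendices contain the proofs.

## II. REGULARIZERS AND SIGN CONSTRAINTS

We consider $\Phi(x)=\|x\|_1$ and the two discrete TV regularizers of [1],

$$\Phi(x)=\sum_{i\in\mathbb Z^2}|\nabla x(i)|,\qquad \nabla x(i)=\big(x(i+e_1)-x(i),\ x(i+e_2)-x(i)\big).$$

Here $|\cdot|$ is the ℓ² norm (isotropic TV) or the ℓ¹ norm (non-isotropic TV). In evaluating $\Phi$, the image is extended by zero.

A *sign pattern* $s\in\{0,\pm1\}^n$ defines the cone

$$\Omega_s=\{x:\ s_ix_i\ge0\text{ for all }i,\ \ x_i=0\text{ if }s_i=0\}.$$

A suitable observation makes each of these regularizers act as such a constraint.

**Proposition 1:** Let $K$ be an invertible convolution on $\mathbb Z_n$. Let $x^\circ$ minimize $\|Kx-y^\circ\|$ over $\Omega_s$, and let $\lambda>4n\|K\|\|y^\circ\|$.

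(i) For $\Phi=\|\cdot\|_1$, the vector $x^\circ$ minimizes (1) with $y=y^\circ+\lambda K^{-T}s$.

(ii) Identify $\mathbb R^n$ with the $2n\times2n$ images supported on the even pixels of one row. Extend $K$ to images by dilating its kernel by two and applying it to every row, which preserves the set of singular values. For either TV regularizer there is an image $s'$, depending only on $s$ and $\Phi$, such that $x^\circ$ minimizes (1) with $y=y^\circ+\lambda K^{-T}s'$.

This exact-penalty statement is proved in Appendix A.

## III. CIRCUITS AND SOLVERS

### A. The Model

Circuits are Boolean, with fan-in two. The *size* $S$ counts inputs and gates. The *depth* $D$ is the length of the longest path, that is, the parallel running time.

We write $\mathrm{pl}(S)$ for a bound $(2+\log_2S)^c$, where the constant $c$ may change between occurrences. We also write $\mathrm{qp}(S)=2^{\mathrm{pl}(S)}$. Note that $\mathrm{pl}(\mathrm{qp}(S))\le\mathrm{pl}(S)$.

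Fix rational $K$ and $\lambda$, an integer $b\ge1$, and a format for $y$, meaning a common denominator and a length for the numerators. The *problem size* $N$ is the total bit length of $K,\lambda,y$, plus $b+\lceil1/\kappa\rceil$. Call $x$ *$b$-accurate* if

$$\|x-\hat x\|\le2^{-b}\|\hat x\|.$$

A *solver* is a circuit that maps every $y$ in the given format to a $b$-accurate $x$ in some fixed format. The circuit may depend arbitrarily on the fixed data. Thus factorizing $K$, designing a preconditioner, and training are all free.

### B. Previous Algorithms in This Model

Rational linear systems can be solved exactly in polynomial size and polylogarithmic depth [16]. Hence $\Phi(x)=\|x\|^2$ has solvers of depth $\mathrm{pl}(N)$.

**Proposition 2:** For $\Phi=\|\cdot\|_1$ there are solvers of size polynomial in $N$ and depth $\kappa^{-1/2}b\,\mathrm{pl}(N)$.

*Proof:* Take a power of two $L\in[\|K\|^2,2\|K\|^2]$. FISTA, with step $1/L$ and the usual rational momentum coefficients, satisfies $f(x_t)-f(\hat x)\le2L\|x_0-\hat x\|^2/(t+1)^2$ [3, Ch. 10]. By strong convexity, $O(\kappa^{-1/2})$ iterations halve the error. Start at zero and restart $b$ times.

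In exact arithmetic, each iteration multiplies the common denominator by a fixed integer of polynomial length. So all numbers have polynomial length, and each iteration has depth $\mathrm{pl}(N)$. ∎

## IV. THE DEPTH OF DECONVOLUTION

### A. Motivation and Definition

Suppose that $D$ steps of a computation are stored in $D$ nonnegative vectors of unit norm, linked by linear equations. Suppose also that the error in the output is at most the *sum* of the $D$ residuals. A wrong output then costs at least about $1/D$ in squared residual. A ridge term $\sigma^2\|x\|^2$ costs the true computation only $\sigma^2D$. So $\sigma\approx1/D$ is harmless, which suggests $\kappa^{-1/2}\approx D$.

There are three obstacles. The usual linear relaxation of a gate can double the error. Error-correcting encodings are large, so a bound stated for probabilities may be useless in Euclidean norm. Finally, the equations must be translation invariant.

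We overcome these with the following operator. Let $q_1<\dots<q_J$ be the first $J$ primes larger than $J^5$, and let $n_J=q_1\cdots q_J$. On $\mathbb Z_{n_J}$, define

$$B_J=\frac1J\sum_{j=1}^JP_j,\qquad (P_jx)(i)=\frac1{q_j}\sum_{k=0}^{q_j-1}x\!\left(i+k\,\frac{n_J}{q_j}\right).\tag{2}$$

The kernel of $B_J$ is symmetric and nonnegative, has unit mass, and has polylogarithmically many taps. The $P_j$ are commuting orthogonal projections, and the eigenvalues of $B_J$ are $0,1/J,\dots,1$. Hence $K=B_J+\sigma I$, with $\sigma>0$, has $\kappa^{-1/2}=1+1/\sigma$.

### B. Simulation of Circuits

**Theorem 1:** Let $C$ be a circuit with input $\xi$, one output, size $S$, and depth $D\ge1$. In each case below there are $K,\lambda,b$ and a map $\xi\mapsto y$ with these properties:

- The problem size satisfies $N\le\mathrm{qp}(S)$.
- A circuit of size $\mathrm{qp}(S)$ and depth $\mathrm{pl}(S)$ computes $y$ from $\xi$.
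- The value $C(\xi)$ is obtained from any $b$-accurate $x$ by thresholding a fixed rational linear functional of bit length $\mathrm{qp}(S)$.

(i) For $\Phi=\|\cdot\|_1$, one can take $K=B_J+\sigma I$, with $J$ and $\sigma$ depending only on $S$ and $D$, and

$$\kappa^{-1/2}\le D\,\mathrm{pl}(S),\qquad b\le\mathrm{pl}(S).$$

(ii) For each regularizer of Section II and each integer $1\le R\le D$, one can take a cyclic convolution $K$, depending on $C$, with

$$\kappa^{-1/2}\le R\,\mathrm{pl}(S),\qquad b\le(D/R)\,\mathrm{pl}(S).$$

The proof is in Appendix B.

### C. Optimality of the Two-Step Rate

**Theorem 2:** The following statements are equivalent.

(a) For some $\delta>0$, every circuit of size $S$ and depth $D$ has an equivalent circuit of size $\mathrm{qp}(S)$ and depth $D^{1-\delta}\mathrm{pl}(S)$.

(b) For some $\delta>0$ and $c$, ℓ¹ deconvolution with the operators $B_J+\sigma I$ has solvers of size $\mathrm{qp}(N)$ and depth $\kappa^{-1/2+\delta}b^c\,\mathrm{pl}(N)$.

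(c) For some $\delta>0$ and $0<\gamma<1$, and all $t\ge1$, the ℓ¹ deconvolution problems with $\kappa^{-1/2}\le t^\gamma$ and $b\le t^{1-\gamma}$ have solvers of size $\mathrm{qp}(N)$ and depth $t^{1-\delta}\mathrm{pl}(N)$.

Statement (c) for either TV regularizer also implies (a). Moreover, (a) implies that, for every $\eta>0$, every polynomial-time function of $k$ bits has circuits of size $\mathrm{qp}(k)$ and depth $O(k^\eta)$.

The proof is in Appendix C. The last assertion shows how strong (a) is: given quasi-polynomial hardware, no polynomial-time task would be inherently sequential. Because Theorem 2 is an equivalence, the assumption that (a) fails cannot be weakened in the ℓ¹ lower bound.

### D. Consequences for Iterative Algorithms

**Corollary 1:** Assume that (a) fails. Consider a method whose initialization and iterations each have size $\mathrm{qp}(N)$ and depth $\mathrm{pl}(N)$. For no $\delta>0$ and $c$ can it be guaranteed to solve ℓ¹ deconvolution $b$-accurately in $\kappa^{-1/2+\delta}b^c\,\mathrm{pl}(N)$ iterations, even for $K=B_J+\sigma I$.

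Indeed, unrolling such a method would give (b).

One iteration may solve quasi-polynomially many arbitrary linear systems in parallel, threshold the results, and compare objective values, all in finite precision. The corollary therefore covers reweighted least squares, preconditioned splitting, Newton-type steps, and unrolled networks. Under the same assumption, statement (c) also excludes a depth of $(\kappa^{-1/2}+b)\,\mathrm{pl}(N)$, which a short initial phase followed by superlinear convergence would give.

## V. CONCLUDING REMARKS

The two-step rate was imported into image restoration from linear solvers. For linear deconvolution that rate is easily beaten. We have shown that for ℓ¹ deconvolution it gives the correct exponents of parallel time, unless all circuits can be parallelized.

The results concern worst-case observations and depth, rather than total work. The hard instances have quasi-polynomial dimension, so they do not exclude iteration bounds containing a power of the dimension, such as those of interior-point methods. The kernels (2) are not spatially localized, and those of Theorem 1(ii) may have small negative taps. Whether uniform or Gaussian blurs are equally hard remains open.

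## APPENDIX A: PROOF OF PROPOSITION 1

In case (i), put $s'=s$. In both cases, up to a constant,

$$f(x)=\tfrac12\|Kx-y^\circ\|^2+\lambda\pi(x),\qquad\pi(x)=\Phi(x)-\langle s',x\rangle.$$

It suffices to arrange that

$$\pi=0\text{ on }\Omega_s,\qquad \operatorname{dist}(x,\Omega_s)\le4n\,\pi(x)\text{ for all }x.\tag{3}$$

To see this, let $g=K^T(Kx^\circ-y^\circ)$. Then $\|g\|\le\|K\|\|y^\circ\|$, and $\langle g,z-x^\circ\rangle\ge0$ for $z\in\Omega_s$. Therefore

$$f(x)-f(x^\circ)\ge-\|g\|\operatorname{dist}(x,\Omega_s)+\lambda\pi(x)\ge0.$$

For the ℓ¹ norm, (3) is immediate.

For TV, call a pixel $i$ *active* if $s_i\neq0$. For each active $i$, set

$$\omega(i-e_1)=(s_i,0),\qquad\omega(i-e_2)=(0,s_i),\qquad\omega(i)=-s_i(1,1),$$

dividing the last vector by $\sqrt2$ in the isotropic case. Set $\omega=0$ elsewhere, and let $s'=\nabla^T\omega$. Then

$$\pi(x)=\sum_i\big(|\nabla x(i)|-\langle\omega(i),\nabla x(i)\rangle\big).$$

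Every term is nonnegative and vanishes on $\Omega_s$.

From an inactive pixel, move vertically out of the image: upward if it lies above the chosen row, and downward otherwise. Each difference on this path belongs to a term with $\omega=0$. Hence $|x(i)|\le\pi(x)$ at inactive pixels. For active $i$, the term at $i-e_2$ then gives $s_ix(i)\ge-2\pi(x)$. There are $4n^2$ pixels, so (3) follows. ∎

## APPENDIX B: PROOF OF THEOREM 1

We abbreviate $\mathrm{pl}(S)$ and $\mathrm{qp}(S)$ to $\mathrm{pl}$ and $\mathrm{qp}$. In B.1–B.5, the numbers $S$ and $D\le S$ need only be upper bounds on size and depth. A bit depending on $\xi$ is *easy* if it can be computed in size $\mathrm{qp}$ and depth $\mathrm{pl}$.

### B.1. Encoding by Polynomials

Let $m=\lceil\log_2S\rceil$. Choose a prime $12m<p\le24m$, and put $X=\mathbb F_p^{3m}$ and $T=D(2m+1)$.

**Lemma 1:** For each $\xi$ there are polynomials $g_0,\dots,g_T$ on $X$, of degree at most two in each variable, with these properties:

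- The bits of every value of $g_0$ are easy.
- Every value of $g_{t+1}$ is a function of two values of $g_t$, its *parents*. Neither the function nor the positions of the parents depend on $\xi$.
- The value of $g_T$ at a fixed point is $C(\xi)$.

*Proof:* Index the wires by elements of $\{0,1\}^m$. Initially the inputs hold $\xi$ and all other wires hold zero. In each of $D$ rounds, every gate recomputes its value and every other wire copies itself. Let $V_i$ be the multilinear extension over $\mathbb F_p$ of the values after round $i$.

Write the update of wire $z$ as $\sum_{j,k\in\{0,1\}}c_{jk}(z)V_i(u)^jV_i(v)^k$, where $(u,v)$ are its input wires. Let $M_{jk}(z,u,v)$ be the multilinear extension of the function equal to $c_{jk}(z)$ at this pair $(u,v)$ and to zero at other pairs.

Starting from $V_i(z)$, regarded as a polynomial in $(z,u,v)\in X$, form

$$\sum_{j,k}M_{jk}(z,u,v)V_i(u)^jV_i(v)^k.$$

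Then sum the $2m$ coordinates of $(u,v)$ over $\{0,1\}$, one at a time. Each of these $2m+1$ steps has the required form and degree. The result is multilinear in $z$ and agrees with $V_{i+1}$ on Boolean points, so it equals $V_{i+1}$.

Finally, each value of $g_0=V_0$ is a fixed linear combination of input bits modulo $p$, so its bits are easy. ∎

### B.2. Linear Equations That Do Not Amplify Errors

Choose $r=O(\log S)$ such that $2r(T+1)2^{-r}\le1/16$.

A *site* is a pair $(t,u)$ with $0\le t\le T$ and $u\in X$. Its *stage* is $t$, and its *true value* is $g_t(u)$. Let $o$ be the output site. A *line* consists of the $p$ sites of one stage obtained by varying one coordinate. A *window* is a set of at most $3r+5$ sites.

An assignment $a:W\to\mathbb F_p$ on a window $W$ is *admissible* if it satisfies two conditions:

- It obeys the rule of Lemma 1 whenever $W$ contains a site and its parents.
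- On each line, it agrees with a polynomial of degree at most two.

Admissibility does not depend on $\xi$ and is preserved by restriction. True assignments are admissible.

A *table* is a family of numbers $\mu(W,a)\ge0$, indexed by windows and admissible assignments. We impose two kinds of *tests*.

- A *link* joins windows $W$ and $W\cup\{z\}$, where $z\notin W$. For each admissible $a$ on $W$, it requires $\sum_{a'}\mu(W\cup\{z\},a')-\mu(W,a)=0$. The sum is over the admissible extensions of $a$.
- A *pin* applies to a window $W$ contained in stage 0, including the empty window. It requires $\mu(W,a)=1$ for the true $a$, and $\mu(W,a)=0$ for the others.

There are at most $\mathrm{qp}$ tests. The *true table*, which is the indicator of the true assignments, passes them all. Let $\operatorname{def}(\tau)$ be the largest absolute residual among the equations of test $\tau$.

**Lemma 2:** There are weights $w(\tau)\ge0$, independent of $\xi$ and with $\sum_\tau w(\tau)\le D\,\mathrm{pl}$, such that every table satisfies

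$$|\mu(\{o\},1)-C(\xi)|\le\tfrac1{16}+\sum_\tau w(\tau)\operatorname{def}(\tau).\tag{4}$$

*Proof:* Write $\alpha\lesssim\beta$ if $\alpha\le\beta+\sum w(\tau)\operatorname{def}(\tau)$ for nonnegative weights independent of $\xi$ and $\mu$. Call $\sum w(\tau)$ the *cost*. Costs add when inequalities are chained, and average when inequalities are averaged. Write $\approx$ when both directions hold.

For a set $E$ of assignments, let $[W:E]=\sum_{a\in E}\mu(W,a)$. A site is *correct* if it is assigned its true value, and *wrong* otherwise. Suppose that $E$ concerns only sites of $W$ and forces all but at most four of them to be correct. It then contains at most $p^4$ assignments on $W$. Hence

$$[W\cup\{z\}:E]\approx[W:E]\quad\text{at cost }p^4.\tag{5}$$

This is an identity if $z\in W$.

Define

$$\begin{aligned}
c(G)&=[G:\ G\text{ correct}],\\
d(G;z)&=[G\cup\{z\}:\ G\text{ correct},\ z\text{ wrong}],\\
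d(G;z,u)&=[G\cup\{z,u\}:\ G\text{ correct},\ z\text{ and }u\text{ wrong}].
\end{aligned}$$

Below, $|G|\le3r$, so every set that occurs is a window. By (5),

$$c(G)\approx c(G\cup\{z\})+d(G;z),\tag{6}$$

$$d(G;z)\approx d(G\cup\{u\};z)+d(G;z,u).\tag{7}$$

Nonnegativity, (6), and the empty pin give $d(G;z)\lesssim c(G)\lesssim1$, at cost $\mathrm{pl}$.

*Step 1: An error spreads along a line.* Fix a line through $u$, and let $u'$ be uniform on it. We claim that

$$(1-2/p)\,d(G;z,u)\lesssim\mathbb E\,d(G;z,u')\quad\text{at cost }6p^4.\tag{8}$$

Fix two other sites $u_1,u_2$ on the line. Use (5) twice to pass to $W=G\cup\{z,u,u_1,u_2\}$. Let $E$ be the event that $G$ is correct and $z$ is wrong. For an assignment $a$ on $W$, let $\pi_a$ be the polynomial of degree at most two interpolating $a$ at $u,u_1,u_2$.

If $u$ is wrong, $\pi_a$ agrees with the true polynomial at no more than two sites of the line. Since $\mu\ge0$,

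$$(1-2/p)\,[W:E,\ u\text{ wrong}]\le\mathbb E\,[W:E,\ \pi_a(u')\text{ wrong}].$$

Add $u'$ to the window using (5). By admissibility, the event on the right becomes "$E$, and $u'$ wrong". At most three further uses of (5) remove the sites outside $G\cup\{z,u'\}$. This proves (8).

*Step 2: Random sites detect an error.* Start with $u=z$, and apply (8) in each of the $3m$ coordinate directions. The final site $u$ is uniform in the stage of $z$. Since $(1-2/p)^{3m}\ge1/2$, we obtain $\frac12d(G;z)\lesssim\mathbb E\,d(G;z,u)$. By (7),

$$\mathbb E\,d(G\cup\{u\};z)\lesssim\tfrac12d(G;z).$$

Let $Y_t$ be the set formed by $r$ independent uniform sites of stage $t$. For fixed $z$ in that stage and fixed $G$ with $|G|\le2r$, iteration gives

$$\mathbb E\,d(G\cup Y_t;z)\lesssim2^{-r}\quad\text{at cost }\mathrm{pl}.\tag{9}$$

*Step 3: Correctness passes to the next stage.* Let $U$ be a fixed set of at most $2r$ sites of stage $t$. Add its elements to $Y_t$ one at a time using (6), and bound each loss by (9). Then remove the sites outside $U$ using (6). At cost $\mathrm{pl}$,

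$$\mathbb E\,c(Y_t)\lesssim\mathbb E\,c(Y_t\cup U)+2r2^{-r}\lesssim c(U)+2r2^{-r}.\tag{10}$$

Now fix $Y_{t+1}$, and let $U$ be its set of parents. By admissibility, $d(G;z)=0$ whenever $G$ contains the parents of $z$. So (6) gives $c(U)\lesssim c(U\cup Y_{t+1})\lesssim c(Y_{t+1})$. Averaging over $Y_{t+1}$ yields

$$\mathbb E\,c(Y_t)\lesssim\mathbb E\,c(Y_{t+1})+2r2^{-r}\quad\text{at cost }\mathrm{pl}.$$

The pins give $1\lesssim\mathbb E\,c(Y_0)$. Chain the $T$ inequalities, and finish with (10) for $U=\{o\}$. The result is

$$1-c(\{o\})\lesssim1/16\quad\text{at cost }D\,\mathrm{pl}.$$

We also have $c(\{o\})\lesssim1$ and, by (6), $d(\emptyset;o)\lesssim1/16$.

If $C(\xi)=1$, then $\mu(\{o\},1)=c(\{o\})$. Otherwise, $0\le\mu(\{o\},1)\le d(\emptyset;o)$. Adding the weights of the last three inequalities proves (4). ∎

### B.3. A Sparse System with a Euclidean Error Bound

**Lemma 3:** There is a matrix $A$ with entries in $\{0,\pm1\}$, dimensions at most $\mathrm{qp}$, and between one and $\mathrm{pl}$ nonzeros in each row and column, with the following property. For each $\xi$ there is $u^\xi\ge0$ with $\|u^\xi\|\le\sqrt D\,\mathrm{pl}$ such that

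$$|\omega u_*-C(\xi)|\le\tfrac1{16}+\sqrt D\,\mathrm{pl}\;\|A(u-u^\xi)\|\qquad\text{for all }u\ge0.\tag{11}$$

Here $u_*$ is a fixed coordinate, and $\omega$ is a fixed power of two. Each entry of $Au^\xi$ is an easy bit times a fixed power of two. All these powers lie in $[1/\mathrm{qp},\mathrm{qp}]$.

*Proof:* Raise each weight in Lemma 2 to at least the reciprocal of the number of tests, and round it up to a power of four. The total weight $M$ is still at most $D\,\mathrm{pl}$.

For a window $W$, let $\bar w(W)$ be the total weight of the tests involving $W$, rounded up to a power of four. Each test involves at most two windows, so $\sum_W\bar w(W)\le8M$.

For each pair $(W,a)$, create a complete 4-ary tree of variables. All trees have the same height $\eta\ge1$, with $4^\eta$ at least every ratio $\bar w(W)/w(\tau)$ and $\eta\le\mathrm{pl}$. At each internal node, impose the six equations stating that it equals the sum of any two of its children. These hold exactly when each child is half its parent.

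The root represents $\sqrt{\bar w(W)}\,\mu(W,a)$. To each test $\tau$ involving $W$, assign a separate node at the depth $j$ for which $4^{-j}=w(\tau)/\bar w(W)$. This is possible because at most $4^j$ tests require depth $j$. That node represents $\sqrt{w(\tau)}\,\mu(W,a)$.

Write the equations of $\tau$, multiplied by $\sqrt{w(\tau)}$, in terms of the assigned nodes. Together with the tree equations, they define $A$. Each row has at most $p+1$ nonzeros, and each column at most ten. The only nonzero right-hand sides come from pins, and have the stated form.

Let $u^\xi$ represent the true table. Each window has one nonzero tree, and every level of that tree has squared norm $\bar w(W)$. So $\|u^\xi\|^2\le8M(\eta+1)$.

Given $u\ge0$, define a table $\mu$ from its roots. Let $\tilde u$ have the same roots as $u$ and satisfy all tree equations. Put $\varrho=\|A(u-u^\xi)\|$.

In $u$, twice a child minus its parent is a signed sum of three residuals. Also, replacing a number by four copies of its half is an isometry. Hence the norm of $u-\tilde u$ on one level, taken over all trees, exceeds its norm on the preceding level by at most $2\varrho$. So $\|u-\tilde u\|\le\mathrm{pl}\,\varrho$.

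Since $\|A\|\le\mathrm{pl}$,

$$\sum_\tau w(\tau)\operatorname{def}(\tau)^2\le\|A(\tilde u-u^\xi)\|^2\le\mathrm{pl}\,\varrho^2.$$

By Cauchy–Schwarz, the sum in (4) is at most $\sqrt M\,\mathrm{pl}\,\varrho$. Take $u_*$ to be the root for $(\{o\},1)$, and $\omega=\bar w(\{o\})^{-1/2}$. ∎

### B.4. From a Sparse System to a Convolution

**Lemma 4:** There are $J\le\mathrm{pl}$ depending only on $S$, a sign pattern $s$ on $\mathbb Z_{n_J}$, a fixed vector $\ell$, and vectors $x^\xi\in\Omega_s$ with $\|x^\xi\|\le\sqrt D\,\mathrm{pl}$, such that

$$|\langle\ell,x\rangle-C(\xi)|\le\tfrac1{16}+\sqrt D\,\mathrm{pl}\;\|B_J(x-x^\xi)\|\qquad\text{for all }x\in\Omega_s.\tag{12}$$

Moreover, $B_Jx^\xi=\sum_i\beta_i(\xi)y_i$, with at most $\mathrm{qp}$ easy bits $\beta_i$ and fixed vectors $y_i$. The vectors $\ell$ and $y_i$ are rational, with norms and bit lengths at most $\mathrm{qp}$.

*Proof:* Write $J=2k+3$, where $k\le\mathrm{pl}$ is sufficiently large. Chebyshev's prime estimates give $q_J\le\mathrm{pl}$, so $n_J\le\mathrm{qp}$.

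*Step 1: Routing.* Label the variables of Lemma 3 by distinct strings in $\{0,2\}^k$, and do the same for the equations. Give variable $v$ the *address* $(v,0)\in\{0,1,2\}^{2k}$.

For each nonzero $A_{ev}$, walk from $(v,0)$ to $(v,e)$, and then to $(0,e)$. Change one coordinate at a time, passing through the value 1. Place a new variable at each address visited. Starting from $v$, link consecutive variables by equations $u+u'=0$. If necessary, add one more variable at the final address, so that the last variable represents $A_{ev}u_v$. Use that variable in equation $e$.

The resulting system $A'u=h^\xi$ has coefficients in $\{0,1\}$. Extend $u^\xi$ to solve it. Each variable has a fixed sign $s_v=\pm1$ with $s_vu_v^\xi\ge0$, and the original variables have sign $+1$.

The walks have length at most $\mathrm{pl}$, so $\|u^\xi\|\le\sqrt D\,\mathrm{pl}$ still holds. Telescoping along the walks shows that (11) holds with $A'$ in place of $A$, for every $u$ with these signs.

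The new system has three properties:

- Every address in use has at most one coordinate equal to 1.
- An equation involves either variables at a single address, or two variables whose addresses differ by one unit in one coordinate.
- Two variables share at most one equation.

Give each equation the address of one of its variables. An address on the first half of a walk determines $v$, and an address on the second half determines $e$. So each address carries at most $\nu\le\mathrm{pl}$ variables and equations, where $\nu$ does not depend on $k$.

Take $J\ge81\nu$. Greedily assign colors $c(\cdot)\in\{1,\dots,J^5\}$ to all variables and equations, so that distinct objects whose addresses differ in at most four coordinates have different colors. This is possible because $\nu(3J)^4\le J^5$.

*Step 2: Atoms.* By the Chinese remainder theorem, identify $\mathbb Z_{n_J}$ with $\prod_j\mathbb Z_{q_j}$. Then $P_j$ averages along lines parallel to axis $j$. Call the first coordinate of a cell its *layer*, the next two its *port*, and the last $2k$ its *position*.

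For a variable $v$, let $c_1,\dots,c_{d_v}$ be the colors of $v$ and of the equations containing it. They are distinct, and $2\le d_v\le\mathrm{pl}$. With cyclic indices, and with $\delta$ denoting a unit impulse, put

$$\psi_v=\sum_{i=1}^{d_v}\big(\delta_{(c_i,c_i)}-\delta_{(c_i,c_{i+1})}\big).$$

Let $Q_v$ be the address of $v$ plus $\{0,1\}^{2k}$. On $\{0,1,2,3\}^{2k}$, let $\chi(z)=2^{-k}(-1)^{\sum_jz_j}$. Define the *atom*

$$\phi_v=(\delta_{c(v)}-\delta_0)\otimes\psi_v\otimes(\chi1_{Q_v}).$$

All its axis-parallel line sums vanish, so $B_J\phi_v=0$. Call its part in layer $c(v)$ the *body*, denoted $\phi_v^+$. Call its part in layer 0 the *shadow*.

For an equation $e$, put

$$Z_e=\{0\}\times\{(c(e),c(e))\}\times\bigcap_{v\in e}Q_v.$$

This set has at least $2^{2k}/2$ cells. We need two facts about overlaps.

(F1) *A line contained in one layer meets at most one body.* Suppose it meets two. Their addresses then differ by 2 in at most one coordinate, and by 1 in at most two. The two variables have the same color, which contradicts the coloring. In particular, bodies are disjoint.

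(F2) *A cell of $Z_e$ lies in the shadows of exactly the variables of $e$. The sets $Z_e$ are disjoint, and every other cell lies in at most one shadow.*

To prove this, suppose the shadows of $v\ne v'$ share a cell. Their addresses differ in at most two coordinates. So equal colors in their two lists belong to the same object, which must be a common equation. An off-diagonal port would require two common equations. Hence the port is $(c(e),c(e))$ for their unique common equation $e$. Also, $Q_v\cap Q_{v'}=\bigcap_{v''\in e}Q_{v''}$, so the cell lies in $Z_e$. Each cell of $Z_e$ lies in the shadow of every $v\in e$, and the equations containing a variable have distinct colors. All the claims follow.

*Step 3: Encoding.* Set $s=0$ on every $Z_e$ and outside the supports of the atoms. Each remaining cell belongs to exactly one atom $\phi_v$. Give it the sign of $s_v\phi_v$ at that cell.

Define

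$$x^\xi=\sum_vu_v^\xi\phi_v+\sum_eh_e^\xi\,\chi1_{Z_e}.$$

On $Z_e$ this equals $\chi\,(h_e^\xi-\sum_{v\in e}u_v^\xi)=0$. Hence $x^\xi\in\Omega_s$, and $\|x^\xi\|\le\mathrm{pl}\,\|u^\xi\|$. Moreover, $B_Jx^\xi=\sum_eh_e^\xi B_J(\chi1_{Z_e})$ has the stated form.

*Step 4: Decoding.* For $x\in\Omega_s$, put $u_v=\langle x,\phi_v^+\rangle/\|\phi_v^+\|^2$. Then $s_vu_v\ge0$.

Let $\Sigma$ be the vector of all axis-parallel line sums of $x-x^\xi$. Simultaneous diagonalization gives $\|P_jz\|\le J\|B_Jz\|$ for all $z$. Therefore

$$\|\Sigma\|^2=\sum_jq_j\|P_j(x-x^\xi)\|^2\le\mathrm{pl}\,\|B_J(x-x^\xi)\|^2.\tag{13}$$

On the body of $v$, write $x-x^\xi=(u_v-u_v^\xi)\phi_v^+ +\rho_v$, where $\rho_v\perp\phi_v^+$.

A line within layer $c(v)$ that meets this body does so in two cells of opposite signs. By (F1), $x-x^\xi$ vanishes on the rest of that line. After multiplying by the signs of the body, these line sums become edge differences on the Cartesian product of a cycle of length $2d_v$ and a hypercube. That graph has Laplacian gap $\min\{2,\,2-2\cos(\pi/d_v)\}\ge1/\mathrm{pl}$. Consequently,

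$$\sum_v\|\rho_v\|^2\le\mathrm{pl}\,\|\Sigma\|^2.$$

Now take the line in the layer direction through a cell of $Z_e$. By (F2), its sum is $\pm2^{-k}(A'(u-u^\xi))_e$ plus at most $q_1$ entries of the vectors $\rho_v$. There are at least $2^{2k}/2$ such lines for each $e$, and all these lines are disjoint. Squaring and summing gives

$$\|A'(u-u^\xi)\|\le\mathrm{pl}\,\|\Sigma\|.$$

Combining this with (11) and (13) proves (12), with $\ell=\omega\phi_*^+/\|\phi_*^+\|^2$. ∎

### B.5. Proof of Theorem 1(i)

Put $K_0=B_J+\sigma I$, and let $x^\circ$ minimize $\|K_0x-B_Jx^\xi\|$ over $\Omega_s$. Then $K_0x^\circ$ is the projection of $B_Jx^\xi$ onto the cone $K_0\Omega_s$, which contains $K_0x^\xi$. Projections are nonexpansive and $B_J$ is positive semidefinite, so

$$\|B_J(x^\circ-x^\xi)\|\le\|K_0(x^\circ-x^\xi)\|\le\sigma\|x^\xi\|\le\sigma\sqrt D\,\mathrm{pl}.$$

By (12), a power of two $\sigma\le1$ with $1/\sigma\le D\,\mathrm{pl}$, depending only on $S$ and $D$, ensures

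$$|\langle\ell,x^\circ\rangle-C(\xi)|\le1/8.\tag{14}$$

Apply Proposition 1 with $y^\circ=B_Jx^\xi$ and one integer $\lambda\le\mathrm{qp}$ that is valid for all $\xi$. Then $\hat x=x^\circ$. The observation is a fixed rational affine function of easy bits, so it is computable in size $\mathrm{qp}$ and depth $\mathrm{pl}$.

Since $\|\ell\|\|\hat x\|\le\mathrm{qp}$, some $b\le\mathrm{pl}$ ensures that every $b$-accurate $x$ satisfies $|\langle\ell,x\rangle-C(\xi)|\le1/4$. Threshold at $1/2$. ∎

### B.6. Proof of Theorem 1(ii)

*Step 1: A network of small problems.* Arrange $C$ in layers, and cut it into $\lceil D/R\rceil$ slabs of depth at most $R$. Apply Lemma 4 and (14) to each output wire of each slab. Use the same operator $K_0$ throughout, with $1/\sigma\le R\,\mathrm{pl}$.

Call each resulting cone-constrained problem a *block*. Given the easy bits of its slab's input, a block yields a read-out within $1/8$ of the required wire value. Thus $C$ is computed by $\lceil D/R\rceil\,\mathrm{pl}$ layers of blocks, NAND gates, and copy gates, with at most $\mathrm{qp}$ of them in total.

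We implement these by *units* arranged in levels. A unit $g$ has a sign cone $\Omega_g$ on $\mathbb Z_{n_J}$ and the value

$$x_g=\arg\min_{x\in\Omega_g}\Big\|K_0x-y_g-\sum_{g'}L_{gg'}x_{g'}\Big\|,$$

where $g'$ ranges over the preceding level and each $L_{gg'}$ is a convolution.

A *scalar unit* has cone $\mathbb R_+\delta_0$. With $k_0=K_0\delta_0$, it maps data $z$ to $(\langle k_0,z\rangle)_+\delta_0/\|k_0\|^2$. Since $K_0$ is an invertible convolution, every linear functional has the form $x\mapsto\langle k_0,Lx\rangle$ for some convolution $L$. So a scalar unit can compute the positive part of any affine function of the preceding level.

Conversely, every vector equals $L\delta_0$ for some convolution $L$. So a block can receive its data $\sum_i\beta_iy_i$ from scalar units holding the bits $\beta_i$.

Level 0 holds $\xi$ in scalar units. Each layer of gates then uses three levels.

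1. Evaluate each block or gate, obtaining an affine read-out $t$ within $1/8$ of its output bit. For NAND with inputs $\beta,\beta'$, use the unit $(\beta+\beta'-1)_+$, and read out one minus its value.
2. Compute $(4t-3/2)_+$ and $(4t-5/2)_+$.
3. Compute the positive part of their difference.

The last two levels return the exact bit whenever $t$ is within $1/4$ of it. The final level has index $H\le(D/R)\,\mathrm{pl}$ and holds $C(\xi)$.

*Step 2: One convolution.* Assign the units residues $a_g$ modulo a prime $n'>q_J$, so that the differences $a_g-a_{g'}$, for $g\ne g'$, are all distinct. A greedy choice allows $n'\le\mathrm{qp}$.

Let $L$ be the convolution on $\mathbb Z_{n_J}\times\mathbb Z_{n'}$ whose kernel at offset $a_g-a_{g'}$ is that of $L_{gg'}$, and which is zero at other offsets. Store unit $g$ in the slice with second coordinate $a_g$, and let $K_0$ act within each slice.

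Let $\Omega_j$ impose the cones of the units of level $j$, and force all other slices to zero. Collect the vectors $y_g$ of that level into $y_j$. Define

$$\Pi_j(z)=\arg\min_{v\in\Omega_j}\|K_0v-z\|.$$

This map is $1/\sigma$-Lipschitz. Because the differences are distinct, the network values satisfy

$$v_j^\circ=\Pi_j(Lv_{j-1}^\circ+y_j),\qquad v_{-1}^\circ=0.$$

Choose an integer $8\le\Lambda\le\mathrm{qp}$ that bounds, for all $\xi$, the numbers $1/\sigma$, $\|L\|$, $\|y_j\|$, $\|v_j^\circ\|$, and the norms of the linear parts of the read-outs. This is possible because every third level holds bits. Put $\theta=\Lambda^{-7}$.

Take a prime $n''>\max\{n',H+1\}$ with $n''\le\mathrm{qp}$. On the cyclic group $\mathbb Z_{n_J}\times\mathbb Z_{n'}\times\mathbb Z_{n''}$, define the convolution

$$(Kx)_j=K_0x_j-\theta Lx_{j-1},$$

where $j$ is the last coordinate. Since $\theta\|L\|\le\sigma/2$, its singular values lie in $[\sigma/2,3]$. Thus $\kappa^{-1/2}\le R\,\mathrm{pl}$.

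Use the data $y_j^\circ=\theta^jy_j$ and the constraints $x_j\in\Omega_j$ for $0\le j\le H$. At all other levels, set both $x_j$ and $y_j^\circ$ to zero. Substituting $x_j=\theta^jv_j$ gives

$$\|Kx-y^\circ\|^2=\sum_{j=0}^{H+1}\theta^{2j}\|r_j\|^2,\qquad r_j=K_0v_j-Lv_{j-1}-y_j,$$

where $v_{-1}=v_{H+1}=y_{H+1}=0$. The gradient in $v_j$ is $2\theta^{2j}(K_0r_j-\theta^2L^Tr_{j+1})$. So the unique constrained minimizer is characterized by

$$v_j=\Pi_j(Lv_{j-1}+y_j+e_j),\qquad e_j=\theta^2K_0^{-1}L^Tr_{j+1},\qquad0\le j\le H.\tag{15}$$

*Step 3: Later levels hardly disturb earlier ones.* Take arbitrary vectors $e_j$ with $\|e_j\|\le\Lambda^{-8}$, and compute the $v_j$ from the first equation in (15). Each step is $\Lambda^2$-Lipschitz in $v_{j-1}$, and $e_j$ changes its result by at most $\Lambda^{-7}$.

We claim that

$$\|v_{3i}-v_{3i}^\circ\|\le2\Lambda^{-5}.\tag{16}$$

This holds for $i=0$. If it holds for $i$, the error at level $3i+1$ is at most $3\Lambda^{-3}$. The read-outs then move by at most $3\Lambda^{-2}<1/8$, so they remain within $1/4$ of their bits. Two unperturbed steps from $v_{3i+1}$ would therefore give exactly $v_{3i+3}^\circ$. The two perturbations contribute at most $\Lambda^{-5}+\Lambda^{-7}$, which proves (16) for $i+1$.

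These estimates also show that the error at every level is at most 1. Hence $\|v_j\|\le2\Lambda$ and $\|r_j\|\le3\Lambda^2$. The second equation in (15) now returns vectors of norm at most $3\theta^2\Lambda^4\le\Lambda^{-8}$.

We have obtained a continuous map from a product of closed balls into itself. By Brouwer's theorem it has a fixed point, which solves (15). So the constrained minimizer satisfies (16). In particular, one fixed coordinate of it is within $\theta^H/8$ of $\theta^HC(\xi)$.

*Step 4: The regularizer.* Apply Proposition 1 with one integer $\lambda\le\mathrm{qp}$ that is valid for all $\xi$. The observation is affine in $\xi$.

For isotropic TV, the constant term $\lambda K^{-T}s'$ may be irrational. The minimizer of (1) is $2/\sigma$-Lipschitz in $y$, so we can round this term while moving the minimizer by at most $\theta^H/8$. All data are then rational, with bit length at most $\mathrm{qp}$.

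Since $\|\hat x\|\le\mathrm{qp}$, there is $b\le(H+1)\,\mathrm{pl}\le(D/R)\,\mathrm{pl}$ such that $2^{-b}\|\hat x\|\le\theta^H/8$ for all $\xi$. In any $b$-accurate vector, the output coordinate is then within $3\theta^H/8$ of $\theta^HC(\xi)$. Threshold at $\theta^H/2$. ∎

## APPENDIX C: PROOF OF THEOREM 2

We may assume $\delta<1/2$ in each statement.

Suppose (a) holds, and apply it to the solvers of Proposition 2. This gives size $\mathrm{qp}(N)$ and depth $(\kappa^{-1/2}b)^{1-\delta}\mathrm{pl}(N)$, which proves (b) and (c).

For the converses, treat the output bits of a circuit separately and in parallel. For each bit, compose the encoding of Theorem 1, the assumed solver, and the thresholding step. Since $N\le\mathrm{qp}(S)$, the total size is $\mathrm{qp}(S)$. Encoding and thresholding have depth $\mathrm{pl}(S)$.

Under (b), use Theorem 1(i). The resulting depth is $D^{1-2\delta}\mathrm{pl}(S)$, which gives (a).

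Under (c), for any of the three regularizers, use Theorem 1(ii) with $R=\lceil D^\gamma\rceil$. The conditions $\kappa^{-1/2}\le t^\gamma$ and $b\le t^{1-\gamma}$ hold for some $t\le D\,\mathrm{pl}(S)$, where the exponent in $\mathrm{pl}$ depends on $\gamma$. The resulting depth is $D^{1-\delta}\mathrm{pl}(S)$, which again gives (a).

Finally, applying (a) a fixed number $j$ of times keeps the size quasi-polynomial and reduces the depth to $D^{(1-\delta)^j}\mathrm{pl}(S)$. Polynomial-time functions have polynomial-size circuits, so a sufficiently large $j$ proves the last assertion. ∎
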